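# $L^1$-MULTIPLIERS FOR THE OPTIMAL RECOURSE PROBLEM: A PROOF BY FATOU'S LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recourse problem, decisions are taken in finitely many stages as information accumulates, so as to make the expected cost least. Rockafellar and Wets showed that optimality can be characterized by pointwise Kuhn–Tucker conditions with summable multipliers. Their theorem concerns convex problems with uniformly bounded feasible sets, under growth conditions, strict feasibility and essentially complete recourse.

A short, self-contained proof is given under the same hypotheses. Approximate multipliers for nonanticipativity come from separation in $L^2$. An almost sure limit of their convex combinations is made into an exact multiplier by one explicit correction, which Fatou's lemma shows to be normal to the feasible set. The multipliers for the inequalities are then given by a formula. The dual of $L^\infty$, the Yosida–Hewitt decomposition, the theory of normal integrands and measurable selection theorems are not used.

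## 1. Introduction

Let $(\Xi,\mathcal F,\sigma)$ be a probability space, and let sigma-fields $\mathcal F_1\subset\dots\subset\mathcal F_N\subset\mathcal F$ describe the information available at stages $1,\dots,N$. A sequence of decisions is a vector
$$x=(x_1,\dots,x_N)\in R^{n_1}\times\dots\times R^{n_N}=R^n .$$
We write $E$ for expectation, $E^k$ for conditional expectation given $\mathcal F_k$, and $E^{N+1}$ for the identity. Functions equal almost surely (a.s.) are identified. The argument $\xi$ is usually omitted, and pointwise statements are understood outside a null set.

The data are those of Rockafellar and Wets [1]. For each $\xi$, the set $U(\xi)\subset R^n$ is closed, convex and has interior points. The functions $f_i(\xi,\cdot)$, $i=0,\dots,m$, are finite, convex and lower semicontinuous on $U(\xi)$, and equal $+\infty$ elsewhere. Each $f_i(\cdot,x)$ is measurable. For every bounded $K\subset R^n$ there are a summable $\alpha\ge0$ and a constant $\beta$ with
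$$|f_0(\xi,x)|\le\alpha(\xi),\qquad |f_i(\xi,x)|\le\beta\quad(i\ge1)\qquad\text{for }x\in U(\xi)\cap K. \tag{1.1}$$
The feasible sets
$$D(\xi)=\{x\in U(\xi)\mid f_i(\xi,x)\le0,\ i=1,\dots,m\}$$
all lie in one bounded set $K$. From now on $\alpha$ is the function belonging to this $K$. Put
$$
\begin{aligned}
\mathcal U&=\{u\in L^\infty_n\mid u\in U\text{ a.s.}\},&
\mathcal N_\infty&=\{u\in L_n^\infty\mid u_k\text{ is }\mathcal F_k\text{-measurable for all }k\},\\
\mathcal Y&=\{y\in L^1_m\mid y\ge0\text{ a.s.}\},&
\mathcal M_1&=\{p\in L_n^1\mid E^kp_k=0\text{ for all }k\}.
\end{aligned}
$$
Then $E\{u\cdot p\}=0$ for $u\in\mathcal N_\infty$ and $p\in\mathcal M_1$. The *optimal recourse problem* is:

**P** Minimize $I(u)=E\{f_0(u)\}$ over the $u\in\mathcal N_\infty$ with $u\in D$ a.s.

Two more hypotheses are in force throughout. The first is *strict feasibility*: for some $\tilde u\in\mathcal N_\infty$ and $\varepsilon>0$,
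$$f_i(\tilde u)\le-\varepsilon\quad(i=1,\dots,m)\qquad\text{and}\qquad \tilde u+\varepsilon B\subset D\quad\text{a.s.}, \tag{1.2}$$
where $B$ is the closed unit ball. The second is *essentially complete recourse*: for each $k$, the compact-valued multifunction $D^k(\xi)=\{(x_1,\dots,x_k)\mid x\in D(\xi)\}$ is $\mathcal F_k$-measurable. We use this only in the form
$$\{\xi\mid (a_1,\dots,a_k)\in D^k(\xi)\}\in\mathcal F_k\qquad\text{for every }a\in R^n. \tag{1.3}$$

The *Lagrangian* of P is $I_h(u,y,p)=E\{h(u,y,p)\}$, where
$$h(\xi,x,y,p)=f_0(\xi,x)+\sum_{i=1}^m y_if_i(\xi,x)-x\cdot p .$$
By (1.1) it is finite on $\mathcal U\times\mathcal Y\times\mathcal M_1$. An element $(\bar u,\bar y,\bar p)$ of this product is a *saddle point* if
$$I_h(\bar u,y,p)\le I_h(\bar u,\bar y,\bar p)\le I_h(u,\bar y,\bar p)\qquad\text{for all }(u,y,p)\in\mathcal U\times\mathcal Y\times\mathcal M_1. \tag{1.4}$$
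The *Kuhn–Tucker conditions* are:

(a) $\bar u\in\mathcal N_\infty$ and $\bar u\in D$ a.s.;

(b) $\bar y\in\mathcal Y$ and $\bar y_if_i(\bar u)=0$ a.s. for $i=1,\dots,m$;

(c) $\bar p\in\mathcal M_1$ and $h(\bar u,\bar y,\bar p)=\min_{x\in U}h(x,\bar y,\bar p)$ a.s.

The main theorem of [1] says that saddle points exist and that their first components are the solutions of P. The difficulty is to find $\bar p$ in $L^1$, where bounded sets need not be relatively weakly compact. In [1] this multiplier is imported from the companion paper [2].

The most direct complete derivation of $\bar p$ known to us is that of Pennanen and Perkkiö [3], which develops the method of [2] and is extended in [4]. One first finds a multiplier in $(L^\infty)^*$. One decomposes it by the Yosida–Hewitt theorem and proves that the subgradient inequality splits accordingly. The singular part is then removed a stage at a time, each stage requiring the adjoint of a conditional expectation, a measurable selection and a new decomposition. The interchange theorem for normal integrands makes the conclusion pointwise. To obtain $\bar y$ from there, [1] uses the finite-dimensional Kuhn–Tucker theorem and another measurable selection.

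The proof below needs none of these tools. It takes one almost sure limit and writes both multipliers down, in (2.5) and (2.7). Apart from basic integration theory and elementary convexity in $R^n$, it relies on two facts about Hilbert space: bounded closed convex sets are weakly compact, and such a set can be strictly separated from a disjoint closed convex set. The more general problems of [3] and [4] are not treated.

Several ideas are borrowed. Finding $\bar p$ before $\bar y$, and bounding $\bar y$ by means of $\tilde u$, follow [1]. The role of (1.3), which lets inequalities over $D$ pass through conditional expectations, was discovered in [2]. Flåm [5] obtained multistage duality without compactness or induction, drawing on Fenchel duality and the theory of integral functionals. Closest in spirit are Evstigneev and Flåm [6] and Evstigneev and Taksar [7], who avoid the Yosida–Hewitt theorem for constraints in $L^\infty$ by means of the biting lemma. (We know [5]–[7] only through their abstracts and, for [5], the bibliography.) Lemma 1 is standard, its second part being a case of the interchange rule [8, Thm. 14.60]. Lemma 2 is the easy form of Komlós' theorem [9], proved by the method of Delbaen and Schachermayer [10, Lemma A1.1]. Fatou limits of martingales are familiar in mathematical finance [11], and (2.7) is modelled on the one-dimensional step of the Hahn–Banach theorem. What we have not seen elsewhere is the use of the Doob compensator (2.5) to repair the limit of the approximate multipliers in all stages at once.

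## 2. Basic results

Theorem 1 is the main theorem of [1]. We prove it after two elementary lemmas, neither of which involves the sigma-fields $\mathcal F_k$. The Kuhn–Tucker characterization and the duality theorem of [1] then follow in a few lines.

**THEOREM 1.** *Under the assumptions of §1, $I_h$ has a saddle point relative to $\mathcal U\times\mathcal Y\times\mathcal M_1$. A function $\bar u$ solves* P *if and only if it is the first component of such a saddle point.*

**LEMMA 1.** (i) *If $\varphi$ is a finite convex function on a convex set $C\subset R^n$ with interior points, its infimum over $C$ equals its infimum over the rational points of $C$.*

(ii) *Let $C$ be either $U$ or $D$, and let $y\in\mathcal Y$, $p\in L^1_n$. Then*
$$E\Big\{\inf_{x\in C}h(x,y,p)\Big\}=\inf\{I_h(u,y,p)\mid u\in L_n^\infty,\ u\in C\text{ a.s.}\}.$$

*Proof.* (i) Since $\varphi$ is continuous on $\operatorname{int}C$, its values there are limits of values at rational points. If $x\in C$ and $z\in\operatorname{int}C$, then $(1-t)x+tz$ is interior for $0<t<1$, and the value there is at most $(1-t)\varphi(x)+t\varphi(z)$. Let $t\to0$.

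Note that (i) and lower semicontinuity give, for $u\in\mathcal U$,
$$f_i(u)=\sup_{j\ge1}\ \inf\{f_i(a)\mid a\text{ rational},\ |a-u|<1/j\}.$$
So $f_i(u)$ is measurable, as was implicit in §1.

(ii) List the rational points as $a^1,a^2,\dots$ and set $u^0=\tilde u$. Let $u^j=a^j$ where $a^j\in C$ and $h(a^j,y,p)<h(u^{j-1},y,p)$, and let $u^j=u^{j-1}$ elsewhere. Each $u^j$ is a bounded measurable function with values in $C$. By (i), the summable functions $h(u^j,y,p)$ decrease to $\inf_C h(\cdot,y,p)$. Monotone convergence gives "$\ge$", and "$\le$" is clear. ∎

**LEMMA 2.** *If $(X^\nu)$ is bounded in $L^1_d$, there are $Z^\nu\in H_\nu=\operatorname{conv}\{X^\nu,X^{\nu+1},\dots\}$ converging a.s. to a summable function.*

*Proof.* Let $\theta(x)=(1+|x|^2)^{1/2}$ and $b=\sup_\nu E|X^\nu|$. The numbers $c_\nu=\inf_{Z\in H_\nu}E\theta(Z)$ increase to a limit $c\le1+b$. Choose $Z^\nu\in H_\nu$ with $E\theta(Z^\nu)\le c_\nu+1/\nu$, and put
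$$\Delta(x,z)=\theta(x)+\theta(z)-2\theta\big(\tfrac12(x+z)\big)\ge0 .$$
For $\mu\ge\nu$ the midpoint of $Z^\mu$ and $Z^\nu$ lies in $H_\nu$, so $E\Delta(Z^\mu,Z^\nu)\le2(c-c_\nu+1/\nu)$. Let $r,\eta>0$. By strict convexity, $\Delta$ has a lower bound $\kappa>0$ on the compact set where $|x|,|z|\le r$ and $|x-z|\ge\eta$. Hence
$$\sigma\{|Z^\mu-Z^\nu|\ge\eta\}\le 2b/r+2(c-c_\nu+1/\nu)/\kappa .$$
Thus $(Z^\nu)$ is Cauchy in probability, and a subsequence converges a.s. Its $\nu$th term still lies in $H_\nu$, and its limit is summable by Fatou's lemma. ∎

*Proof of Theorem 1.*

*Step 1. Solutions and approximate multipliers.* Let $\mathcal N_2$ be the closed subspace of $L^2_n$ defined like $\mathcal N_\infty$, and let
$$S=\{(u,t)\in L^2_n\times R\mid u\in D\text{ a.s.},\ I(u)\le t\le E\alpha\}.$$
This set is bounded and convex. It is also closed: pass to an a.s. convergent subsequence, and use the closedness of $D$, lower semicontinuity, and Fatou's lemma with $f_0\ge-\alpha$. Therefore $S\cap(\mathcal N_2\times R)$ is weakly compact. It contains $(\tilde u,I(\tilde u))$, so $t$ attains a minimum on it, and P has a solution.

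Let $\bar u$ be *any* solution, and let $\delta>0$. The sets $S$ and $\mathcal N_2\times\{I(\bar u)-\delta\}$ are disjoint. Hence there is $(p,\lambda)\in L^2_n\times R$ with
$$\lambda t-E\{u\cdot p\}>\lambda(I(\bar u)-\delta)-E\{v\cdot p\}\qquad\text{for all }(u,t)\in S,\ v\in\mathcal N_2 .$$
Since $v$ ranges over a subspace, $p\perp\mathcal N_2$, and so $p\in\mathcal M_1$. The choice $(u,t)=(\bar u,I(\bar u))$ gives $\lambda>0$, and we may take $\lambda=1$. Then
$$I_h(u,0,p)>I(\bar u)-\delta\qquad\text{whenever }u\in D\text{ a.s.} \tag{2.1}$$

*Step 2. Passage to the limit.* For $q\in R^n$ define the random functions
$$\gamma(q)=\sup_{x\in D}\{q\cdot(x-\bar u)-f_0(x)+f_0(\bar u)\},\qquad s(q)=\sup_{x\in D}q\cdot(x-\bar u).$$
Both are nonnegative, finite and convex in $q$, hence continuous. By Lemma 1(i) both suprema may be restricted to rational $x$. Clearly
$$s(q)\le\gamma(q)+2\alpha,\qquad\gamma(q+q')\le\gamma(q)+s(q'). \tag{2.2}$$
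We seek $\bar p\in\mathcal M_1$ with $\gamma(\bar p)=0$.

By (2.1) and Lemma 1(ii), there are $p^\nu\in\mathcal M_1$ with $E\gamma(p^\nu)\le2^{-\nu}$. Then $\Gamma=2\alpha+\sum_\nu\gamma(p^\nu)$ is summable, and
$$\gamma(p^\nu)\to0,\qquad s(p^\nu)\le\Gamma\qquad\text{a.s.} \tag{2.3}$$
The ball in (1.2) gives $\varepsilon|p^\nu|+p^\nu\cdot(\tilde u-\bar u)\le s(p^\nu)$. Taking expectations, we get $\varepsilon E|p^\nu|\le E\Gamma$.

Apply Lemma 2 to the vectors $(E^1p^\nu,\dots,E^{N+1}p^\nu)$, and replace the $p^\nu$ by the corresponding convex combinations. These lie in $\mathcal M_1$, and by convexity they satisfy (2.3) with the same $\Gamma$. We now have
$$E^kp^\nu\to q^k\in L^1_n\quad\text{a.s.},\qquad k=1,\dots,N+1,$$
and $\gamma(q^{N+1})=0$ by continuity. Since $E^k=E^kE^j$ for $j\ge k$, the components satisfy
$$E^kp^\nu_j=0\quad\text{and}\quad q^k_j=0\qquad\text{for }j\ge k. \tag{2.4}$$

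*Step 3. The multiplier $\bar p$.* The limit $q^1,\dots,q^{N+1}$ need not be a martingale. We add back what it has lost:
$$\bar p=q^{N+1}+\sum_{k=1}^N d^k,\qquad d^k=q^k-E^kq^{k+1}. \tag{2.5}$$
By (2.4), $d^k_j=0$ for $j>k$. Hence, for each $j$,
$$E^j\bar p_j=E^j\Big\{q_j^{N+1}+\sum_{k=j}^N(q_j^k-q_j^{k+1})\Big\}=E^jq^j_j=0,$$
so $\bar p\in\mathcal M_1$. We claim that for $k=N,\dots,1$,
$$s(E^kp^\nu)\le E^k\Gamma\quad\text{for all }\nu,\qquad\text{and}\qquad s(d^k)=0. \tag{2.6}$$

Assume the first of these relations for the index $k+1$. When $k=N$ it is contained in (2.3). Fix a rational $a\in R^n$, let $A\in\mathcal F_k$ be the event in (1.3), and put
$$w=1_A\,(a_1-\bar u_1,\dots,a_k-\bar u_k,0,\dots,0).$$
This function is bounded and $\mathcal F_k$-measurable. For $\xi\in A$, some $x\in D(\xi)$ has the same first $k$ components as $a$, and then $w\cdot E^{k+1}p^\nu=(x-\bar u)\cdot E^{k+1}p^\nu$ by (2.4). Off $A$ we have $w=0$. Therefore
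$$E^{k+1}\Gamma-w\cdot E^{k+1}p^\nu\ge0\quad\text{a.s.}$$
Applying $E^k$ gives $w\cdot E^kp^\nu\le E^k\Gamma$. The conditional Fatou lemma, applied to the same nonnegative sequence, gives
$$E^k\Gamma-w\cdot E^kq^{k+1}\le E^k\Gamma-w\cdot q^k,\qquad\text{that is,}\qquad w\cdot d^k\le0 .$$
Now $A$ contains the event $\{a\in D\}$, and both $E^kp^\nu$ and $d^k$ vanish beyond the $k$th component. So, almost surely on that event,
$$(a-\bar u)\cdot E^kp^\nu\le E^k\Gamma\qquad\text{and}\qquad(a-\bar u)\cdot d^k\le0 .$$
Taking suprema over the countably many $a$ proves (2.6).

By (2.2), $0\le\gamma(\bar p)\le\gamma(q^{N+1})+\sum_k s(d^k)=0$, as desired.

*Step 4. The multiplier $\bar y$.* Let
$$C_i=\{x\in U\mid f_l(x)\le0\text{ for }l>i\},\qquad \varphi_0(x)=f_0(x)-f_0(\bar u)-\bar p\cdot(x-\bar u).$$
Then $D=C_0\subset\dots\subset C_m=U$, and $\varphi_0\ge0$ on $C_0$ by Step 3. Suppose summable $\bar y_l\ge0$ have been found for $l<i$ such that $\varphi_{i-1}=\varphi_0+\sum_{1\le l<i}\bar y_lf_l$ is nonnegative on $C_{i-1}$. Define
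$$\bar y_i=\inf\Big\{\frac{\varphi_{i-1}(z)}{-f_i(z)}\ \Big|\ z\in C_i,\ f_i(z)<0\Big\}. \tag{2.7}$$
Every such $z$ lies in $C_{i-1}$, and $\tilde u$ is one of them. By (1.2),
$$0\le\bar y_i\le\varphi_{i-1}(\tilde u)/\varepsilon\le\varphi_0(\tilde u)/\varepsilon .$$
For $t>0$, we have $\bar y_i<t$ exactly when the convex function $\max\{f_i,\ \varphi_{i-1}+tf_i\}$ is negative somewhere on $C_i$. By Lemma 1(i) this can be tested at rational points. So $\bar y_i$ is measurable, and it is summable because $\varphi_0(\tilde u)$ is.

We check that $\varphi_i=\varphi_{i-1}+\bar y_if_i$ is nonnegative at each $x\in C_i$. If $f_i(x)<0$, this follows from (2.7). If $f_i(x)=0$, then $x\in C_{i-1}$. If $f_i(x)>0$, take any $z$ as in (2.7) and let $\rho=f_i(x)/(-f_i(z))$. By convexity $(x+\rho z)/(1+\rho)\in C_{i-1}$, and hence $\varphi_{i-1}(x)+\rho\,\varphi_{i-1}(z)\ge0$. The infimum over $z$ gives $\varphi_i(x)\ge0$.

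We arrive at $\bar y\in\mathcal Y$ with $\varphi_m\ge0$ on $U$. In particular $\varphi_m(\bar u)=\sum_i\bar y_if_i(\bar u)\ge0$. No term of this sum is positive, so all vanish, which is (b). Consequently $h(x,\bar y,\bar p)-h(\bar u,\bar y,\bar p)=\varphi_m(x)\ge0$ on $U$, which is (c).

*Step 5. Saddle points.* Suppose (a), (b) and (c) hold. Integrating (c) gives the right half of (1.4). By (a) and (b), $I_h(\bar u,y,p)\le I(\bar u)=I_h(\bar u,\bar y,\bar p)$, which is the left half. Thus every solution of P is the first component of a saddle point.

Conversely, let $(\bar u,\bar y,\bar p)$ be any saddle point. The linear functional
$$(y,p)\mapsto E\Big\{\sum_{i=1}^my_if_i(\bar u)-\bar u\cdot p\Big\}$$
attains its maximum over the cone $\mathcal Y\times\mathcal M_1$ at $(\bar y,\bar p)$, so this maximum is $0$. Taking $p=0$ and $y_i=1_{\{f_i(\bar u)>0\}}$ shows that $\bar u\in D$ a.s. Taking $y=0$ and $p_k=E^k\bar u_k-\bar u_k$ gives $E|p|^2\le0$, so $\bar u\in\mathcal N_\infty$. This proves (a), and (b) follows because the maximum is $0$. Finally, for each $u$ feasible in P,
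$$I(\bar u)=I_h(\bar u,\bar y,\bar p)\le I_h(u,\bar y,\bar p)\le I(u).$$
Hence $\bar u$ solves P. ∎

*Remark.* The correction in (2.5) cannot be omitted. Take Lebesgue measure on $[0,1]$, $N=1$, $\mathcal F_1$ trivial, $U=D=[0,1]$ and $f_0(x)=x$, so that $\bar u=0$. The functions $p^\nu=1-\nu1_{[0,1/\nu]}$ lie in $\mathcal M_1$ and satisfy $\gamma(p^\nu)=0$, but their limit $q^2=1$ is not in $\mathcal M_1$. Here $d^1=-1$, an outward normal to $D$ at $\bar u$, and $\bar p=0$.

**THEOREM 2.** *Under the assumptions of §1, the saddle points of $I_h$ are exactly the triples satisfying* (a), (b) *and* (c).

*Proof.* After Step 5, it remains only to derive (c) for a saddle point. By (1.4) and Lemma 1(ii), $h(\bar u,\bar y,\bar p)$ and its minorant $\inf_{U}h(\cdot,\bar y,\bar p)$ have the same finite expectation. They therefore agree a.s. ∎

Let $g(\xi,y,p)=\inf_{x\in U(\xi)}h(\xi,x,y,p)$ for $y\ge0$. The problem dual to P is:

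**D** Maximize $I_g(y,p)=E\{g(y,p)\}$ over $\mathcal Y\times\mathcal M_1$.

**THEOREM 3.** *Under the assumptions of §1, $I_g(y,p)=\inf_{u\in\mathcal U}I_h(u,y,p)$ on $\mathcal Y\times\mathcal M_1$, and $\min\mathrm P=\max\mathrm D$. The solutions of* D *are exactly the pairs $(\bar y,\bar p)$ that occur in saddle points of $I_h$.*

*Proof.* The formula is Lemma 1(ii). For any solution $\bar u$ of P it gives
$$I_g(y,p)\le I_h(\bar u,y,p)\le I(\bar u)\qquad\text{for all }(y,p)\in\mathcal Y\times\mathcal M_1 .$$
Since $I(\bar u)=I_h(\bar u,0,0)$, both inequalities are equalities exactly when $(\bar u,y,p)$ is a saddle point. Theorem 1 now gives the remaining assertions. ∎
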